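# Persuasion, limited time, and the value of commitment

Claude

*Autonomous unpublished manuscript*

A listener decides how much to award a speaker who has time to present only part of her evidence. If the decision is binary, commitment is known to have no value, whatever the time limit. We determine what happens when the decision is a matter of degree. Suppose that the listener's payoff is smooth and strictly concave in the speaker's utility, has a peak, and has nonnegative slope at the lowest award. Then some Bayesian Nash equilibrium attains the commitment payoff *if and only if the time limit costs the listener nothing*. Necessity holds for any number of speakers, correlated types, and all finite protocols, including mediated ones. For one speaker and a fixed ranking of types, commitment has no value under all such payoffs and all priors exactly when the evidence satisfies a ranked version of *foresight*. For one speaker with quadratic loss and peaks in $[0,1]$, the best mediated equilibrium loses at most the square root of the commitment loss, and this bound is sharp.

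Keywords. Persuasion, evidence, commitment, credibility, foresight, mediation.

JEL classification. C72, D82, D83.

## 1. Introduction

This paper asks when a listener who can examine only part of a speaker's evidence gains from committing to his response. Consider an employer who has time for one question. He lets the candidate describe her qualifications and then asks her to substantiate a randomly chosen part of the description. If he is only deciding whether to hire her, his optimal rule needs no commitment. We study the case in which he is deciding how much to pay her.

Two families of theorems say that commitment has no value when there is hard evidence. The first allows arbitrary limits on the presentation of evidence, but requires a binary decision (Glazer and Rubinstein 2004, Sher 2014). The second allows many decisions or many speakers (Hart et al. 2017, Ben-Porath et al. 2019). It requires *normality*, meaning that a speaker can in effect present everything she has. One might expect a theorem that contains both families. Indeed, if attention is confined to static rules, which ask no questions, neither restriction is needed for one speaker and concave payoffs (Sher 2011).

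We show that no such theorem holds once questions are allowed, and we find the boundary. Our main contributions are the following.

1. For smooth, strictly concave payoffs with nonnegative slope at the lowest award, commitment has strictly positive value whenever the time limit hurts the listener. The converse holds, in Bayesian Nash equilibrium, for one speaker and for independent speakers whose types enter the payoff additively.

2. For one speaker and a given ranking of types, ranked foresight is necessary and sufficient for commitment to be valueless under all priors and all such payoffs. It is also necessary and sufficient for static rules to be always optimal.

3. Under quadratic loss, we give a sharp bound on the cost of being unable to commit. Almost all of the value of the evidence can be lost.

### 1.1 *When commitment has value*

A random question catches a liar only some of the time, so it deters her only if she has enough to lose. This is the logic of efficiency wages (Becker and Stigler 1974, Shapiro and Stiglitz 1984). In persuasion it takes an exact form: every allocation that is feasible with unlimited time becomes feasible with one question once all awards are raised by a large enough constant (Lemma 1).

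It follows that whenever the time limit is costly, the optimal rule is too generous on average. A listener who cannot commit would cut every award a little. This deviation occurs on the equilibrium path and uses no information beyond the award that he was about to make. Consequently, no redesign of the conversation, no mediator, and no choice of off-path beliefs can prevent it (Theorem 1).

The closest earlier result is that of Silva (2020), who shows that commitment can have value when evidence is noisy. Here all evidence is perfectly accurate, the listener chooses the noise himself, and we obtain a necessary and sufficient condition for every evidence structure and prior. Carroll and Egorov (2019) characterize when verifying one dimension lets the listener learn the type completely. Theorem 1 implies that, in finite verification environments satisfying our assumptions, commitment is valueless only when he can attain his full-information payoff. Hancart (2025) gives a sufficient condition of a different kind, based on continuity of the listener's value in his strategy.

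### 1.2 *Foresight*

For binary decisions, Sher (2014) shows that foresight, a weakening of normality, is sufficient for static rules to be optimal. He concludes by proposing a generalization to other design problems. Theorem 2 shows that this generalization, with forgery defined by the listener's ranking of types, is the exact condition for graded decisions. As a consequence, the no-commitment theorem of Ben-Porath et al. (2019), for speakers with type-independent preferences, holds with foresight in place of normality (Corollary 2).

### 1.3 *How much is lost*

Suppose that the listener estimates a number in $[0,1]$ under quadratic loss. If his loss with commitment is $L$, a mediator can hold it to $\sqrt L$ without commitment, and this guarantee is sharp (Theorem 3). If the number is 0 or 1, no mediator is needed. A concave program then yields a sequential equilibrium whose loss is within a factor of 2 of that of the best equilibrium of any protocol (Theorem 4). Goltsman et al. (2009) make a related comparison of commitment and mediation for pure cheap talk.

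Section 2 presents the model. Section 3 characterizes when commitment has value. Section 4 studies foresight. Section 5 bounds the value of commitment. Section 6 concludes. Proofs omitted from the text are in the Appendix.

## 2. Model

### 2.1 *Environment*

There are $N\geq1$ speakers. Speaker $i$ privately knows her type $x_i$, which lies in a finite set $X_i$. The profile $x\in X=\prod_iX_i$ has a prior $p$ with full support. Types may be correlated.

Type $x_i$ holds a finite set $\sigma_i(x_i)$ of messages, which includes a vacuous message $m^0$. She has time to present only one. A limit of $k$ messages is covered by treating each set of at most $k$ messages as one message. Let $n$ be the largest of the numbers $|\sigma_i(x_i)|$. Type $y_i$ *can mimic* $x_i$ if $\sigma_i(x_i)\subseteq\sigma_i(y_i)$.

The listener chooses awards $a\in\mathbb R_+^N$. Awards are measured in the speakers' utility, so speaker $i$ maximizes the expectation of $a_i$. The listener's payoff is $u(a,x)$. Except where stated otherwise, we maintain two assumptions.

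**Assumption 1.** Each $u(\cdot,x)$ is continuously differentiable and strictly concave, and tends to $-\infty$ as $|a|\to\infty$.

**Assumption 2.** $\partial_iu(a,x)\geq0$ whenever $a_i=0$, where $\partial_i$ is the derivative in $a_i$.

With one speaker we drop the index $i$ and write $v(x)$ for the *peak* of $u(\cdot,x)$. The assumptions give $u'(v(x),x)=0$. The leading example is *quadratic loss*, $u(a,x)=-(a-v(x))^2$ with $v\geq0$.

An environment is *additive* if types are independent and
$$u(a,x)=\sum_i a_iv_i(x_i)-c(a).$$
By adding a linear term to $c$, we may take $v_i\geq0$.

### 2.2 *Protocols and commitment*

A *protocol* is a finite extensive form with perfect recall, after which the listener chooses $a$. It may include cheap talk, chance moves, private messages, and a mediator who follows a fixed strategy. Along any path, each speaker presents at most one message from $\sigma_i(x_i)$. Her type does not otherwise affect her available moves.

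We compare three values for the listener.

- $V_D$ is the supremum of his payoff over all protocols when he commits to his strategy and the speakers play a Bayesian Nash equilibrium against it.
- $V_E$ is the supremum of his payoff over all protocols and all Bayesian Nash equilibria when he cannot commit.
- $V_U$ is defined like $V_D$, except that speakers may present all of their messages.

Clearly $V_E\leq V_D\leq V_U$. *Commitment has no value* if $V_E=V_D$. *The time limit is costless* if $V_D=V_U$. Our definition of $V_E$ is permissive, so a conclusion that $V_E<V_D$ also holds under every refinement.

Two protocols are of particular interest. In the *static protocol*, each speaker presents a message and the listener acts. The *dynamic protocol* has four steps.

1. The speakers simultaneously make cheap talk claims $\hat x_i\in X_i$.
2. The listener requests a message $m_i\in\sigma_i(\hat x_i)$ from each speaker.
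3. Each speaker presents a message that she holds.
4. The listener chooses $a$.

### 2.3 *Feasible allocations*

The *allocation* of an outcome is the function $b(x)=E[a\mid x]$. Let $\mathcal K$ be the set of allocations for which there exist numbers $\beta_i(x;m)\geq0$ such that
$$b_i(x)=\sum_{m\in\sigma_i(x_i)}\beta_i(x;m),\tag{1}$$
and, for all $i$, $x_i$, and $y_i$,
$$\sum_{x_{-i}}p(y_i,x_{-i})\Big[b_i(y_i,x_{-i})-\sum_{m\in\sigma_i(x_i)\cap\sigma_i(y_i)}\beta_i(x_i,x_{-i};m)\Big]\geq0.\tag{2}$$
Let $\mathcal U$ be the set of allocations $b\geq0$ such that
$$\sum_{x_{-i}}p(y_i,x_{-i})\big[b_i(y_i,x_{-i})-b_i(x_i,x_{-i})\big]\geq0\quad\text{whenever $y_i$ can mimic $x_i$}.\tag{3}$$
Both sets are polyhedral cones, and $\mathcal K\subseteq\mathcal U$. The next result adapts the revelation arguments of Bull and Watson (2007) and Sher (2014).

**Proposition 1.** *An allocation is attainable with commitment if and only if it lies in $\mathcal K$. Without the time limit, it is attainable if and only if it lies in $\mathcal U$. Moreover,*
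$$V_D=\max_{b\in\mathcal K}E\,u(b(x),x),\qquad V_U=\max_{b\in\mathcal U}E\,u(b(x),x),$$
*and the maximizers $b^D$ and $b^U$ are unique.*

With one speaker, $b\geq0$ lies in $\mathcal K$ exactly if there are probability distributions $g(x,\cdot)$ on $\sigma(x)$ with
$$b(x)\,g(x,\sigma(y))\leq b(y)\quad\text{for all }x,y.\tag{4}$$
Here $g(x,\sigma(y))$ is the probability that type $y$ can answer the question asked after claim $x$. The cone $\mathcal U$ then consists of the nonnegative *monotone* allocations, meaning those with $b(y)\geq b(x)$ whenever $y$ can mimic $x$.

## 3. The value of commitment

### 3.1 *Optimal rules are too generous*

**Example 1.** We use the evidence structure of Example 1 in Sher (2014). The type is uniform on $\{0,1\}^3$ and the speaker can reveal one component. Loss is quadratic, with peak 1 if the sum of the components is even and peak 0 otherwise.

Each message of an even type is held by at least two of her three odd neighbors. By (4), the mean award to odd types is therefore at least $\frac23$ of the mean award to even types. Uniformly random questions attain this ratio. The optimal rule awards $\frac9{13}$ to even types and $\frac6{13}$ to odd types, for a loss of $\frac2{13}$.

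The mean award under this rule is $\frac{15}{26}$. In any equilibrium, however, awards are posterior means and so average $\frac12$. Even types then receive at most $\frac35$ on average, and the loss is $E[v(v-a)]\geq\frac15$. ◊

The generosity in this example is general.

**Lemma 1.** *If $b\in\mathcal U$ and all entries of $b$ are at most $B$, then $b+nB\mathbf 1\in\mathcal K$, where $\mathbf 1$ is the allocation with all entries equal to 1.*

*Proof.* Divide $b_i(x)+nB$ equally among the messages in $\sigma_i(x_i)$. If $y_i$ can mimic $x_i$, the added constants cancel and (2) follows from (3). Otherwise $y_i$ lacks one of these messages. The inner sum in (2) is then at most $(1-1/n)(n+1)B\leq nB$, while her own award is at least $nB$. □

Let $B$ bound the entries of $b^U$, and write $\nabla u$ for the gradient at $(b^D(x),x)$. By Lemma 1, the convexity of $\mathcal K$, and the optimality of $b^D$,
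$$E\big[\nabla u\cdot(b^U+nB\mathbf 1-b^D)\big]\leq0.$$
Concavity gives $V_U-V_D\leq E[\nabla u\cdot(b^U-b^D)]$. Hence
$$V_U-V_D\ \leq\ -nB\sum_iE\,\partial_iu(b^D(x),x).\tag{5}$$
So if the time limit is costly, the listener's average marginal payoff from some speaker's award is strictly negative.

### 3.2 *The characterization*

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) For any number of speakers and any prior, if $V_D<V_U$, then $V_E<V_D$.*

*(ii) Suppose that there is one speaker or that the environment is additive. If $V_D=V_U$, then the dynamic protocol has a Bayesian Nash equilibrium with payoff $V_D$.*

*In the cases covered by (ii), commitment therefore has no value if and only if the time limit is costless.*

Since $V_E$ is a supremum, the gap in part (i) is bounded away from zero across all protocols. The equilibrium in part (ii) uses the off-path threat of a zero award, which need not be sequentially rational. Theorem 2 below gives a condition under which a sequential equilibrium attains $V_D$.

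The same argument settles when questions are useful.

**Corollary 1.** *With one speaker, if the time limit is costly, then no static rule attains $V_D$.*

Consider the verification environments of Sher (2014), in which the type is a vector and the speaker can reveal a fixed number of its components. No type can mimic another, so $b^U=v$. By Theorem 1, commitment has no value exactly if the first-best allocation $v$ satisfies (4).

### 3.3 *The role of the assumptions*

A binary decision corresponds to a payoff that is linear in the acceptance probability. The listener is then indifferent between giving a weak type a modest award for sure and letting her lie and sometimes succeed. The credible implementation in Sher (2014) does the latter. Strict concavity removes the indifference. The next example shows that three actions can already do so.

**Example 2.** The type is uniform on $\{0,1\}^2$ and one component can be revealed. Loss and peaks are as in Example 1, but awards are restricted to $\{0,\frac12,1\}$. Let $s$ and $t$ be the mean awards to even and odd types. Condition (4) gives $t\geq s/2$. Since $a^2\geq a/2$ and $(1-a)^2\geq(1-a)/2$ on this grid, the loss is at least $\frac14(1-s+t)\geq\frac18$. Equality holds exactly if even types always receive 1 and odd types always receive $\frac12$.

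Uniform questions implement this outcome with commitment. It is not an equilibrium outcome, because a listener about to award $\frac12$ knows that he prefers 0. ◊

With one speaker, Assumption 2 can be dropped at the price of a longer statement. Let $Z=\{x:b^D(x)=0\}$. Form the *residual problem* by deleting the types in $Z$ and every message that any of them holds. By (4), every remaining type still has a message.

**Proposition 2.** *Suppose that there is one speaker and that only Assumption 1 is imposed. Commitment has no value if and only if $Z=X$ or the two maxima in Proposition 1 coincide in the residual problem.*

## 4. Foresight

Theorem 1 applies to one prior and one payoff at a time. We now ask which evidence structures make commitment valueless regardless of these details. Let there be one speaker, and fix a weak order $\succsim$ on her types. A payoff *respects* $\succsim$ if $v(x)\geq v(y)$ exactly when $x\succsim y$.

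**Definition 1.** The evidence allows *foresight relative to $\succsim$* if each type $x$ has a message $m_x\in\sigma(x)$ such that every $y\prec x$ who holds $m_x$ can mimic $x$.

With two indifference classes, this is the definition of Sher (2014). In general it is the extension proposed in his conclusion, with the lower-ranked types as the potential forgers. Normality (Lipman and Seppi 1995, Bull and Watson 2007) imposes the same requirement on all $y$.

**Theorem 2.** *Fix $\sigma$ and $\succsim$. The following statements are equivalent, where each of (b)–(e) is asserted for all full-support priors and all payoffs that satisfy Assumptions 1 and 2 and respect $\succsim$.*

*(a) The evidence allows foresight relative to $\succsim$.*

*(b) The static protocol has a sequential equilibrium with payoff $V_U$.*

*(c) Commitment has no value.*

*(d) Some static rule attains $V_D$.*

*(e) The time limit is costless.*

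For binary decisions, (c) holds for every evidence structure while (d) can fail. For graded decisions the two properties hold for exactly the same evidence structures.

The sufficiency of foresight extends to many speakers, and the extension needs no smoothness.

**Corollary 2.** *Consider an additive environment in which $a$ ranges over an arbitrary nonempty compact set and $c$ is any continuous function. Suppose that each speaker's evidence allows foresight relative to the ranking given by $v_i$. Then the static protocol has a sequential equilibrium that attains the listener's best payoff with commitment and unlimited time.*

This covers, for example, the allocation of one job among several candidates.

## 5. How much commitment is worth

Throughout this section there is one speaker, loss is quadratic, and $v(x)\in[0,1]$. Write $L_E=-V_E$, $L_D=-V_D$, and $L_U=-V_U$. A listener who ignores the speaker loses $\operatorname{Var}(v)$.

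### 5.1 *A square root law*

**Theorem 3.** *(i) For every evidence structure and prior,*
$$L_D+\Big(\frac{L_D-L_U}{2n}\Big)^2\ \leq\ L_E\ \leq\ \sqrt{L_D}.$$
*The upper bound is achieved by a Bayesian Nash equilibrium of a mediated protocol.*

*(ii) For every $\epsilon\in(0,1)$, there is an environment with $L_E\geq(1-\epsilon)\sqrt{L_D}>0$.*

*(iii) For every $\epsilon\in(0,1)$, there is an environment with $L_D\leq\epsilon\operatorname{Var}(v)$ and $L_E\geq(1-\epsilon)\operatorname{Var}(v)>0$.*

The mediator in part (i) first caps the optimal awards so as to remove their excess generosity. He then delivers the capped awards through lotteries that sometimes pool an underpaid type with an overpaid one. In part (iii), a listener who can commit captures nearly all of the value of knowing the type, and one who cannot captures nearly none of it.

### 5.2 *Accept and reject states*

Suppose now that $v=1$ on a set $A$ and $v=0$ on its complement $R$, both nonempty. This is the environment of Sher (2014), except that the listener announces a probability instead of a verdict. Let $\mu^*$ be the error probability of the optimal dynamic rule in the binary problem, so that
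$$\mu^*=\min\{E|b-v|:\ b\in\mathcal K,\ b\leq1\}.$$

**Program E.** Choose $\alpha\in\mathbb R^X$ and $\beta\geq0$ to maximize
$$\sum_{x\in A}p_x(\log\alpha_x-\alpha_x)-\sum_{y\in R}p_y\alpha_y$$
subject to
$$\alpha_x=\sum_{m\in\sigma(x)}\beta(x,m)\quad\forall x\in A,$$
$$\alpha_y\geq\sum_{m\in\sigma(x)\cap\sigma(y)}\beta(x,m)\quad\forall x\in A,\ \forall y\in R.\tag{6}$$

**Theorem 4.** *Let $v$ take the values 0 and 1, and let $(\alpha,\beta)$ solve Program E. The dynamic protocol, with no mediator, has a sequential equilibrium with allocation $\alpha$. Its loss is at most $\mu^*$, and $\mu^*\leq\sqrt{L_D}$. Every equilibrium of every protocol has loss at least $\mu^*/2$.*

As in Glazer and Rubinstein (2004) and Sher (2014), the multipliers on the incentive constraints supply the speaker's lies. The difference is that the program whose solution is credible no longer has the listener's own objective.

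## 6. Conclusion

The known theorems on the irrelevance of commitment rest on two separate grounds. With unlimited time, every lie is either always detected or never detected. With a binary decision, a lie that is sometimes detected costs the listener no more than the award that would prevent it. For smooth, strictly concave payoffs the second ground is absent, and commitment has value as soon as the time limit has a cost.

Several questions remain open. We have not proved a converse to Theorem 1(i) for correlated speakers. We have not characterized, prior by prior, when a sequential equilibrium attains the commitment payoff. Finally, we do not know whether unmediated conversation achieves the bound of Theorem 3 for general peaks.

## Appendix

**Proof of Proposition 1.** Fix a protocol, a listener strategy, and an equilibrium among the speakers. Let $\beta_i(x;m)$ be the expectation, given $x$, of $a_i$ times the indicator that $i$ presents $m$. Presenting nothing counts as presenting $m^0$. Then (1) holds.

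Type $y_i$ can follow the strategy of $x_i$, substituting $m^0$ when she lacks the prescribed message. This reproduces every path on which $x_i$ presents a message in $\sigma_i(y_i)$, and it yields a nonnegative award on all other paths. Hence (2) holds.

Conversely, let $b\in\mathcal K$. In the dynamic protocol, after claims $x$, request $m$ from speaker $i$ with probability $\beta_i(x;m)/b_i(x)$, or arbitrarily if $b_i(x)=0$. Award her $b_i(x)$ if she complies and 0 otherwise. By (2), truthful claims form an equilibrium.

With unlimited time, imitation makes (3) necessary, and requesting all of $\sigma_i(x_i)$ makes it sufficient.

In both constructions the action equals $b(x)$ with certainty. The formulas for the values now follow from Jensen's inequality. Existence and uniqueness of the maximizers follow from Assumption 1. □

The next two lemmas concern one speaker.

**Lemma 2.** *Let $b\in\mathcal K$. Let $\psi\geq0$ be nondecreasing on the range of $b$, with $\psi(s)/s$ nonincreasing on the positive part of that range. Then $\psi\circ b\in\mathcal K$.*

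*Proof.* Keep the distributions $g$ in (4). If $b(y)\geq b(x)$, the required inequality follows from the monotonicity of $\psi$. If $b(y)<b(x)$, then $g(x,\sigma(y))\leq b(y)/b(x)$. This settles the case $b(y)=0$. In the remaining case, $\psi(b(x))\,b(y)/b(x)\leq\psi(b(y))$. □

The following lemma is a version of the pooling constructions in Sher (2011, 2014), Hart et al. (2017), and Ben-Porath et al. (2019).

**Lemma 3.** *Let $d_x=p_xu'(b^U(x),x)$, and suppose that $d_x\geq0$ whenever $b^U(x)=0$. There is a mixed strategy for making claims such that:*

*(a) if $y$ claims $x$ with positive probability, then $y$ can mimic $x$, $b^U(y)=b^U(x)$, and $d_x\geq0$;*

*(b) after each claim $x$ that is used, $b^U(x)$ is the listener's best reply.*

*Moreover, $\sum_xd_xh(x)\leq0$ for every monotone $h$, with equality if $h$ is a function of $b^U$.*

*Proof.* Write $d(S)=\sum_{x\in S}d_x$, and fix a level set $L$ of $b^U$. Call $S\subseteq L$ *closed* if it contains every type in $L$ that can mimic one of its members. Slightly raising the award on a closed set preserves monotonicity, so $d(S)\leq0$.

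If the level is positive, slightly lowering it on all of $L$ is also feasible, so $d(L)=0$. If the level is zero, the hypothesis and $d(L)\leq0$ give $d=0$ on $L$.

Let $T\subseteq L$ consist of types with $d_x>0$. Let $\Gamma(T)$ be the set of types in $L$ with $d_y<0$ that can mimic a member of $T$. The smallest closed set $S$ containing $T$ satisfies $d(T)+d(\Gamma(T))\leq d(S)\leq0$. This is the condition of the supply and demand theorem (Gale 1957): every set of suppliers is adjacent to demand at least as large as its supply, and total supply equals total demand.

Hence there are flows $\varphi(x,y)\geq0$, from types with $d_x>0$ to types in the same level with $d_y<0$ that can mimic them, such that
$$\sum_y\varphi(x,y)=d_x,\qquad\sum_x\varphi(x,y)=-d_y.$$
Let types with $d_x\geq0$ claim truthfully. Let a type with $d_y<0$ claim $x$ with probability $\varphi(x,y)/|d_y|$. Then (a) holds.

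After claim $x$, the listener's expected marginal payoff at $b^U(x)$ is proportional to $d_x-\sum_y\varphi(x,y)=0$, which gives (b). The last assertion follows from
$$\sum_xd_xh(x)=\sum_{x,y}\varphi(x,y)\big(h(x)-h(y)\big).\qquad\square$$

For an additive environment, let $w_i$ be the allocation $b^U$ of the one-speaker problem with evidence $\sigma_i$, quadratic loss, and peaks $v_i$. Write $w(x)=(w_i(x_i))_i$. For $z\in\mathbb R^N$, fix a maximizer $a^*(z)$ of $a\cdot z-c(a)$. We use only vectors $z$ in the convex hull of the value profiles, for which a maximizer exists. By revealed preference, $a_i^*(z)$ is nondecreasing in $z_i$. The next argument is due to Ben-Porath et al. (2019).

**Lemma 4.** *In an additive environment, under either Assumption 1 or the hypotheses on actions in Corollary 2, the rule $x\mapsto a^*(w(x))$ is optimal with commitment and unlimited time.*

*Proof.* In any mechanism, $h_i(x_i)=E[a_i\mid x_i]$ is monotone, by imitation and independence. By Lemma 3,
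$$E\,u=E[a\cdot w-c(a)]+\sum_iE[(v_i-w_i)h_i]\leq E[a^*(w)\cdot w-c(a^*(w))].$$
Under the stated rule, $h_i$ is a nondecreasing function of $w_i$. The rule is therefore feasible and attains equality. □

**Proof of Theorem 1.** *Part (i).* Suppose that $V_E=V_D$, and take a sequence of equilibria whose payoffs tend to $V_D$. By Assumption 1, the listener's best replies to all beliefs lie in one compact set. So a subsequence of the joint distributions of $(x,a)$ converges weakly.

The limit has payoff $V_D$, and its allocation lies in the closed set $\mathcal K$. By Jensen's inequality, strict concavity, and uniqueness, $a=b^D(x)$ almost surely in the limit.

Fix $i$ and $t>0$. In each equilibrium, the listener could replace his final award $a_i$ by $\max\{a_i-t,0\}$, and he does not gain from doing so. By continuity he does not gain in the limit. Dividing by $t$ and letting $t\to0$ gives
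$$E\big[\partial_iu(b^D(x),x)\,1\{b^D_i(x)>0\}\big]\geq0.\tag{7}$$
With Assumption 2, this gives $E\,\partial_iu(b^D(x),x)\geq0$ for every $i$. Then (5) implies $V_U=V_D$.

*Part (ii), one speaker.* By uniqueness, $b^U=b^D\in\mathcal K$. Take $g$ as in (4). The speaker makes claims as in Lemma 3 and presents the requested message whenever she can. After claim $x$, the listener draws his request from $g(x,\cdot)$. He awards $b^U(x)$ if she complies and 0 otherwise.

Type $y$ obtains $b^U(y)$, and by (4) she cannot obtain more. Every type that makes claim $x$ holds all of $\sigma(x)$, so no request gives the listener further information. By Lemma 3(b), his strategy is a best reply.

*Part (ii), additive environments.* By Lemma 4 and uniqueness, $a^*(w)=b^U=b^D\in\mathcal K$. Let $h_i(x_i)=E[a_i^*(w)\mid x_i]$. Averaging (1) and (2) over $x_{-i}$ and using independence shows that $h_i$ satisfies (4) for some distributions $g_i$.

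Each speaker makes claims as in Lemma 3, applied to $w_i$, and complies when she can. The listener draws requests from the $g_i$. He chooses $a^*(w(\hat x))$, except that a speaker who fails to comply receives 0.

Claims preserve the values $w_j$. So a speaker who claims $x_i$ and complies expects $h_i(x_i)$, and (4) rules out profitable deviations. Requests again reveal nothing. By independence and Lemma 3(b), the posterior mean of $v_i$ is $w_i(\hat x_i)$, so the listener's action is a best reply. □

**Proof of Corollary 1.** Suppose that a static rule attains $V_D$. Replacing lotteries by their means gives a function $f$ on messages with $\max_{m\in\sigma(x)}f(m)=b^D(x)$. The rule $\max\{f-t,0\}$ induces $\max\{b^D-t,0\}$ and cannot do better. So (7) holds, and Assumption 2 and (5) give $V_D=V_U$. □

**Proof of Proposition 2.** If $Z=X$, the constant award 0 is optimal, and an equilibrium with no communication attains it. So let $P=X\setminus Z$ be nonempty.

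By (4), the members of $\mathcal K$ that vanish on $Z$ are exactly the feasible allocations of the residual problem, extended by zero. Hence the restriction of $b^D$ to $P$ solves the time-limited residual problem.

If $V_E=V_D$, then (7) holds, since its derivation does not use Assumption 2. It says that the average marginal payoff on $P$ is nonnegative. Inequality (5) uses neither Assumption 2 nor the vacuous message, so it applies to the residual problem. The two residual maxima therefore coincide.

Conversely, suppose that they coincide. Since $b^D>0$ on $P$, Lemma 3 applies to the residual problem. Let types in $P$ use the resulting claims. They present the requested message if they hold it and it was not deleted, and present $m^0$ otherwise. Let all types in $Z$ make one common claim in $Z$ and always present $m^0$. The listener uses the optimal rule described by (4).

The speaker has no profitable deviation, by (4). No request is informative, and the listener's awards after claims in $P$ are best replies. Finally, Lemma 2 with $\psi(s)=\max\{s,t\}$ and small $t$ gives $\sum_{x\in Z}p_xu'(0,x)\leq0$. So 0 is a best reply to the common claim. □

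**Proof of Theorem 2.** Statement (b) implies (c), (d), and (e), because the listener can commit to his equilibrium strategy. Theorem 1 shows that (c) implies (e), and Corollary 1 shows that (d) implies (e). Two implications remain.

*(a) ⇒ (b).* Write $b=b^U$. Define a static rule by
$$f(m)=\max\big(\{0\}\cup\{\min\{b(x),v(x)\}:m_x=m\}\big),$$
and let $\gamma(y)=\max_{m\in\sigma(y)}f(m)$. Then $\gamma\in\mathcal U$ and $\gamma(y)\geq\min\{b(y),v(y)\}$.

Suppose that $\gamma(y)>v(y)$. Then $y$ holds some $m_x$ with $\gamma(y)=\min\{b(x),v(x)\}$, so $y\prec x$. By foresight she can mimic $x$, and hence $b(y)\geq b(x)\geq\gamma(y)$.

Thus $\gamma(y)$ always lies weakly between $b(y)$ and $v(y)$. So $\gamma$ is at least as good as $b$, and by uniqueness $\gamma=b$. In particular, $f(m_x)=b(x)$ whenever $b(x)\leq v(x)$.

Let the speaker draw a claim $x$ as in Lemma 3 and present $m_x$. She holds this message, because she can mimic $x$. Since $d_x\geq0$, we have $b(x)\leq v(x)$, and so $f(m_x)=b(x)$. All claims that lead to a given message $m$ therefore have the same best reply $f(m)$. Let the listener respond to such a message with $f(m)$.

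For an unused message $m$, let $z$ be a holder of $m$ with the lowest peak. The listener believes that the type is $z$ and awards $v(z)$. We claim that $v(z)\leq b(y)$ for every holder $y$ of $m$. If not, raising $f(m)$ to $v(z)$ would affect only holders with $b(y)<v(z)\leq v(y)$, and would move each of them toward her peak. This contradicts the optimality of $b$.

No type can therefore obtain more than $b(y)$. The off-path beliefs are limits of trembles in which $z$ is much the likeliest sender of $m$. We have a sequential equilibrium with payoff $V_U$.

*(e) ⇒ (a).* Suppose that foresight fails at $x$. Let $Y$ be the set of types $y\prec x$ that cannot mimic $x$, and let $r=|Y|$. Each message of $x$ is held by some member of $Y$. By (4), every $b\in\mathcal K$ satisfies $\sum_{y\in Y}b(y)\geq b(x)$.

Let $0<\eta\leq1/(2r)$. Choose quadratic loss with peaks in $[0,2]$ that respect $\succsim$, such that $v(x)=1$ and $v(y)\leq\eta$ for all $y\prec x$. Choose a full-support prior that gives each type in $Y\cup\{x\}$ probability at least $(1-\eta)/(r+1)$.

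For $b\in\mathcal K$, the errors $|b-v|$ on $Y\cup\{x\}$ sum to at least $1-r\eta\geq\frac12$. So the loss is at least $(1-\eta)/(4(r+1)^3)$. On the other hand, the indicator of the types that can mimic $x$ lies in $\mathcal U$ and has loss at most $\eta^2+4\eta$. For small $\eta$, we have $V_D<V_U$. □

**Proof of Corollary 2.** Let each speaker use the static equilibrium strategy just constructed for her own quadratic problem. Let $f_i(m)$ be the response in that equilibrium, which is the posterior mean of $v_i$ both on and off the path. The listener chooses $a^*(f_1(m_1),\ldots,f_N(m_N))$.

By independence, the product beliefs are consistent and this action is a best reply. Speaker $i$'s expected award is nondecreasing in $f_i(m_i)$, which her strategy maximizes. The outcome is $a^*(w(x))$, which is optimal by Lemma 4. □

**Proof of Theorem 3.** Write $b=b^D$. In any equilibrium the award is a posterior mean of $v$. Hence the equilibrium allocation $\alpha$ satisfies
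$$\alpha\in\mathcal K,\qquad E\alpha=Ev,\qquad E(a-v)^2=E[v(v-\alpha)].\tag{8}$$

*The lower bound in (i).* The allocation $b$ is the projection of $v$ on $\mathcal K$ in $L^2(p)$. So
$$E(a-v)^2\geq E(\alpha-v)^2\geq L_D+E(\alpha-b)^2\geq L_D+(Eb-Ev)^2.$$
Truncation at 1 preserves monotonicity and does not increase the loss, so $b^U\leq1$. Inequality (5) then gives $L_D-L_U\leq2n(Eb-Ev)$.

*The upper bound in (i).* We proceed in three steps.

Step 1: Capping. By Lemma 2, for any $s$ it is feasible to raise the award slightly on $\{b\leq s\}$. Optimality gives
$$\sum_{x:\,b(x)\leq s}p_x\big(b(x)-v(x)\big)\geq0\quad\text{for all }s.\tag{9}$$
In particular $Eb\geq Ev$. Choose $\bar s\geq0$ so that $\gamma=\min\{b,\bar s\}$ satisfies $E\gamma=Ev$. By Lemma 2, $\gamma\in\mathcal K$. Inequality (9) also holds with $\gamma$ in place of $b$, since the sum is unchanged for $s<\bar s$ and is zero for $s\geq\bar s$.

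Step 2: Pairing. Call $x$ *underpaid* if $\gamma(x)<v(x)$, and give it weight $p_x(v(x)-\gamma(x))$. Define *overpaid* types and their weights symmetrically. The two total weights are equal. Call their common value $T$.

By (9) for $\gamma$, the underpaid weight first-order stochastically dominates the overpaid weight along the $\gamma$-axis. So there is a coupling $\varphi(x,y)\geq0$ of the two weights that is supported on pairs with
$$v(y)<\gamma(y)\leq\gamma(x)<v(x).$$
To each pair with $\varphi(x,y)>0$, assign probability masses
$$q_x=\frac{\varphi(x,y)}{v(x)-\gamma(x)},\qquad q_y=\frac{\varphi(x,y)}{\gamma(y)-v(y)}$$
of the two types. These masses exhaust the prior probability of every underpaid and overpaid type. The mean peak in the pair is
$$z=\frac{q_xv(x)+q_yv(y)}{q_x+q_y}=\frac{q_x\gamma(x)+q_y\gamma(y)}{q_x+q_y}\in[\gamma(y),\gamma(x)].$$
Since $q_x(v(x)-z)=q_y(z-v(y))$, we may define
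$$\lambda=\frac{v(x)-\gamma(x)}{v(x)-z}=\frac{\gamma(y)-v(y)}{z-v(y)}\in(0,1].$$
Within the pair, give each type the award $z$ with probability $\lambda$ and her own peak otherwise. Give types with $\gamma=v$ their peaks. This defines a lottery for each type, with $E[a\mid x]=\gamma(x)$ and $E[v\mid a]=a$.

Step 3: Mediation. The mediator privately receives a claim $x$ and requests a message according to the distribution that (4) supplies for $\gamma$. If the speaker complies, he draws a recommendation from the lottery for $x$. Otherwise he recommends 0. The listener sees only the recommendation.

Truthful claims are optimal by (4), and obedience is optimal because $E[v\mid a]=a$. By (8), the loss is
$$\sum_{x,y}\varphi(x,y)\big(v(x)-v(y)\big)\leq T=E(\gamma-v)^+\leq E|b-v|\leq\sqrt{L_D}.$$

*Parts (ii) and (iii).* Let $r\geq2$. One type has peak 1, probability $q$, and messages $m^0,1,\ldots,r$. For $j=1,\ldots,r$, type $j$ has peak 0, probability $(1-q)/r$, and messages $m^0,j$.

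If the first type expects $s$, then (4) forces the others to expect at least $s/r$ on average. Uniform questions among $1,\ldots,r$ attain this bound. Minimizing $q(1-s)^2+(1-q)s^2/r^2$ gives
$$L_D=\frac{q(1-q)}{qr^2+1-q}.$$
In equilibrium, (8) gives $qs+(1-q)s/r\leq q$ and a loss of $q(1-s)$. Hence
$$L_E\geq\frac{q(1-q)}{qr+1-q}.$$
Let $r\to\infty$. With $q=r^{-1/2}$, both $\sqrt{L_D}$ and the bound on $L_E$ are asymptotic to $1/r$, which proves (ii). With $q=r^{-3/2}$, we have $qr^2\to\infty$ and $qr\to0$. Since $\operatorname{Var}(v)=q(1-q)$, this proves (iii). □

**Proof of Theorem 4.** Program E has a solution, because its feasible upper contour sets are compact. Every solution has $\alpha_x>0$ on $A$.

Call a message *conclusive* if no type in $R$ holds it. Let $A^*$ be the set of types that hold a conclusive message. For $x\in A^*$, we may move all of $\beta(x,\cdot)$ to a conclusive message without changing $\alpha$.

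Let $\varphi(x,y)\geq0$ be multipliers on (6), and put
$$\delta(x,m)=\sum_{y\in R:\,m\in\sigma(y)}\varphi(x,y),\qquad\delta_x=\min_{m\in\sigma(x)}\delta(x,m).$$
The Kuhn–Tucker conditions give $\sum_x\varphi(x,y)=p_y$. They also give $\delta(x,m)\geq p_x(1/\alpha_x-1)$, with equality if $\beta(x,m)>0$. Hence
$$\alpha_x=\frac{p_x}{p_x+\delta_x}\leq1,\qquad\beta(x,m)>0\ \Rightarrow\ \delta(x,m)=\delta_x.\tag{10}$$
In particular, $\alpha_x=1$ on $A^*$.

*Strategies.* Types in $A$ claim truthfully. Type $y\in R$ claims $x\in A$ with probability $\varphi(x,y)/p_y$. Types in $A^*$ always present a conclusive message. All other types present the requested message if they hold it, and $m^0$ otherwise.

After claim $x\in A$, the listener requests $m$ with probability $\beta(x,m)/\alpha_x$. After any other claim he requests $m^0$. He awards 1 after a conclusive message. He awards $p_x/(p_x+\delta(x,m))$ if the claim is $x\in A\setminus A^*$ and the requested message $m$ is presented. In all other cases he awards 0.

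*Beliefs and the listener's incentives.* Let types in $R$ tremble with probability of order $\epsilon$ at each move, and types in $A$ with probability of order $\epsilon^3$. In the first two cases just listed, the award is the limiting posterior mean. In every other case, a type in $A$ needs at least one tremble to reach the history, while some type in $R$ needs at most two. The limiting belief is then concentrated on $R$, so the award 0 is optimal.

After claim $x\in A\setminus A^*$, requesting $m$ contributes $p_x\delta(x,m)/(p_x+\delta(x,m))$ to the loss. This increases in $\delta(x,m)$, so by (10) the listener's requests are optimal. After any other claim, every request yields zero loss.

*The speaker's incentives.* Her choice of message is clearly optimal, and types in $A^*$ receive the highest award. Any other type $y$ obtains $\sum_{m\in\sigma(x)\cap\sigma(y)}\beta(x,m)$ from a claim $x\in A$, and 0 from a claim in $R$.

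If $y\in R$, this payoff is at most $\alpha_y$ by (6), with equality when $\varphi(x,y)>0$.

If $y\in A\setminus A^*$, suppose that claim $x$ yields $s>\alpha_y$. Replace $\beta(y,\cdot)$ by the restriction of $\beta(x,\cdot)$ to $\sigma(x)\cap\sigma(y)$. This preserves (6) and raises $\alpha_y$ to $s\leq1$. Since $\log t-t$ is strictly increasing on $(0,1]$, it improves the objective, a contradiction.

The strategies and beliefs therefore form a sequential equilibrium with allocation $\alpha$.

*The bounds.* Let $b\in\mathcal K$ with $b\leq1$, and take $g$ as in (4). Then
$$\sum_{x\in A}\delta_xb(x)\leq\sum_{x\in A}\sum_mb(x)g(x,m)\delta(x,m)\leq\sum_{x,y}\varphi(x,y)b(y)=\sum_{y\in R}p_yb(y).$$
By (8) and (10), the equilibrium loss is
$$\sum_{x\in A}\frac{p_x\delta_x}{p_x+\delta_x}\leq\sum_{x\in A}\min\{p_x,\delta_x\}\leq\sum_{x\in A}\big[p_x(1-b(x))+\delta_xb(x)\big]\leq E|b-v|.$$
Minimizing over $b$ shows that the loss is at most $\mu^*$. Taking $b=\min\{b^D,1\}$, which lies in $\mathcal K$ by Lemma 2, gives $\mu^*\leq\sqrt{L_D}$.

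Finally, the allocation $\alpha'$ of any equilibrium satisfies (8) and $\alpha'\leq1$. Its loss is therefore
$$\sum_{x\in A}p_x(1-\alpha'_x)=\sum_{y\in R}p_y\alpha'_y=\tfrac12E|\alpha'-v|\geq\mu^*/2.\qquad\square$$

## References

Becker, Gary S. and George J. Stigler (1974), "Law enforcement, malfeasance, and compensation of enforcers." *Journal of Legal Studies*, 3, 1–18.

Ben-Porath, Elchanan, Eddie Dekel, and Barton L. Lipman (2019), "Mechanisms with evidence: Commitment and robustness." *Econometrica*, 87, 529–566.

Bull, Jesse and Joel Watson (2007), "Hard evidence and mechanism design." *Games and Economic Behavior*, 58, 75–93.

Carroll, Gabriel and Georgy Egorov (2019), "Strategic communication with minimal verification." *Econometrica*, 87, 1867–1892.

Gale, David (1957), "A theorem on flows in networks." *Pacific Journal of Mathematics*, 7, 1073–1082.

Glazer, Jacob and Ariel Rubinstein (2004), "On optimal rules of persuasion." *Econometrica*, 72, 1715–1736.

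Goltsman, Maria, Johannes Hörner, Gregory Pavlov, and Francesco Squintani (2009), "Mediation, arbitration and negotiation." *Journal of Economic Theory*, 144, 1397–1420.

Hancart, Nathan (2025), "The (no) value of commitment." arXiv:2510.07994.

Hart, Sergiu, Ilan Kremer, and Motty Perry (2017), "Evidence games: Truth and commitment." *American Economic Review*, 107, 690–713.

Lipman, Barton L. and Duane J. Seppi (1995), "Robust inference in communication games with partial provability." *Journal of Economic Theory*, 66, 370–405.

Shapiro, Carl and Joseph E. Stiglitz (1984), "Equilibrium unemployment as a worker discipline device." *American Economic Review*, 74, 433–444.

Sher, Itai (2011), "Credibility and determinism in a game of persuasion." *Games and Economic Behavior*, 71, 409–419.

Sher, Itai (2014), "Persuasion and dynamic communication." *Theoretical Economics*, 9, 99–136.

Silva, Francisco (2020), "The importance of commitment power in games with imperfect evidence." *American Economic Journal: Microeconomics*, 12, 99–113.
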